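# The First Bit of a Decision List: A Tight Memory–Sample Tradeoff

Claude

*Autonomous unpublished manuscript*

## Abstract

Moshkovitz and Tishby gave a bounded-memory learner for *separable* classes under a known distribution. Their main application is decision lists under the uniform distribution. We study how far this application can be pushed.

We construct an explicit distribution on $\{0,1\}^n$ under which a one-pass algorithm with $b$ bits of memory needs $n^{2-o(1)}/b$ noiseless examples just to tell a decision list from random labels. The bound is tight for $3\le b\le n$, since $O(n^2\log n/b)$ examples suffice under every known distribution.

We also determine the separability parameter of decision lists at constant accuracy, previously known to be $\Omega(n^{-4})$ under the uniform distribution. It is $\Theta((\log n/n)^{1/3})$ under the uniform distribution and $n^{-1/2+o(1)}$ under the worst distribution.

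## 1 Introduction

A learner with little memory must make progress in small steps. The algorithm of Moshkovitz and Tishby [12] keeps a set of candidate hypotheses, measures one statistic of the stream, and discards the candidates that disagree with it. Their separability condition guarantees that a useful statistic exists. For decision lists on $n$ variables, under the uniform distribution and at constant accuracy, they obtain $\tilde O(n)$ bits and $\tilde O(n)$ examples.

Their framework allows any known distribution, and the uniform one is unusually kind to decision lists: the first literal alone decides half of the examples. We ask how expensive the first step can be in general. It can be nearly as expensive, in memory times examples, as their entire algorithm.

### 1.1 The Hard Class: a few Examples

Let an example consist of a random *cell* $a$, one of $k$, and a random string $g$ with $k$ entries, called *columns*. Costs in this subsection ignore logarithmic factors.

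**A hidden column.** The label is $g(\sigma)$ for an unknown $\sigma$. Checking $b$ columns at a time finds $\sigma$ with $k/b$ examples.

**A hidden table.** The label is an unknown function of $a$. Remembering $b$ cells and waiting for a repetition exposes this structure with $k/b$ examples.

**Both.** The label is $\theta_a(g(\sigma))$, where the column $\sigma$ and the functions $\theta_a$ are unknown. The natural attack applies the repetition test to each column and takes $k^2/b$ examples.

We prove that the last attack is essentially optimal. Writing this class as decision lists in the obvious way takes about $k^2$ variables. We do it with $k^{1+o(1)}$.

### 1.2 Intuition for the Lower Bound

When the labels are random, a $b$-bit state holds only $b/k$ bits about an average column. The next cell is unpredictable, so only a $1/k$ fraction of this information is relevant to the next example. This suggests progress of $b/k^2$ per step.

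The difficulty is that the information bound holds only for random labels. Under real labels, a learner that suspects $\sigma$ can devote all its memory to it. We therefore compare two experiments, one with a fixed table and one in which each cell is refreshed whenever it is visited. In both, we show an observer the state and a random set of cells. We prove that the distance between the experiments grows with time no faster than it grows with the number of cells shown, up to a constant factor and an information term measured under random labels.

This controls a window of almost $k$ steps, provided a small fraction of the cells stays hidden. A contraction argument removes that proviso, and the windows can then be concatenated.

### 1.3 Informal Summary of the Results

1. Under an explicit distribution, detecting a decision list with $m$ examples and $b$ bits requires $mb\ge n^{2-o(1)}$.
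2. If $b(m+n)$ is below this threshold, the final state is almost independent of the target. The learner cannot even discard half of the candidates.
3. For $3\le b\le n$, detection is possible with $mb=O(n^2\log n)$ under every known distribution.
4. The optimal separability exponent of decision lists is $1/3$ under the uniform distribution and $1/2$ under the worst one.

### 1.4 Paper Outline

Section 2 reviews earlier work. Section 3 gives the construction, Section 4 the tradeoff, and Section 5 the results on separability. Section 6 lists open questions. The longer proofs are in the Appendix.

## 2 Related Work

Decision lists were introduced by Rivest [15]. Telling realizable labels from random ones is also called *refutation* [20]. Memory lower bounds for parities and other mixing classes appear in [14, 9], and [10] relates bounded-memory learning to the statistical query (SQ) dimension. These results do not identify the exponents of polynomial tradeoffs. Recent tradeoffs for noisy labels appear in [21]; our labels are noiseless.

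The closest lower bounds treat our two ingredients separately. Finding a hidden correlated coordinate is studied in [17, 7], and uniformity testing, the analogue of the hidden table, in [8]. At constant bias, those tradeoffs are roughly linear in the number of candidates or cells. Brown, Bun and Smith [5] combine subpopulations with hidden coordinates, and bound the memory needed for accurate prediction. We know of no earlier bound of the form $mb\ge n^{1+\Omega(1)}$ for detecting decision lists under a known distribution.

Measuring information under the null distribution and summing over coordinates is a standard method [2, 4]. The first inequality of Claim 7 is a version of the chain inequality for Hellinger distance [11]. Claim 9 adapts the comparison with erasure channels of Samorodnitsky [16] and Polyanskiy and Wu [13]. The main new step is the refreshing argument of Claim 8.

The construction uses the strict convexity of the Euclidean norm, as in Behrend's sets [3] and Ruzsa–Szemerédi graphs [1]. It shows that decision lists have SQ dimension $n^{2-o(1)}$, close to Sherstov's $O(n^2)$ upper bound for all halfspaces [18]. For halfspaces over real inputs, tightness follows from a recent result that Sylvester–Hadamard matrices of order $N$ have sign-rank $\Theta(\sqrt N)$ [22]. We know that result only by citation, and its construction may be related to ours. The deletion argument in Theorem 4 follows [19, 6].

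## 3 A Hard Class of Decision Lists

A decision list is a sequence of literals, each with an output, followed by a default output. It returns the output of the first true literal. We regard the default as a final, always-true *test*, so there are $2n+1$ possible tests. Let $\mathcal H_{DL;n}$ be the class of decision lists on $n$ variables.

Labels are written as $\pm1$, except in the densities of Section 5 and Appendix C, where they are $1$ and $0$. Throughout, $\log$ is in base 2 and $n$ is sufficiently large. Set
$$r=\lfloor\sqrt{\log n}\rfloor-2,\qquad K=\{0,\dots,2^r-1\}^r,\qquad k=|K|=2^{r^2}\ge n\,2^{-6\sqrt{\log n}}.$$
Cells and columns are both indexed by $K$. Take one Boolean variable for each triple $(u,s,z)$ with
$$u\in K+K,\qquad s\in\{0,\dots,r(2^r-1)^2\},\qquad z\in\{\pm1\}^2.$$
There are at most $4r\,2^{r^2+3r}\le 2^{(r+2)^2}\le n$ triples. Any remaining variables are always false.

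For $a\in K$ and $g:K\to\{\pm1\}^2$, let $x(a,g)$ be the assignment whose true variables are
$$\big(a+w,\ \|w\|^2,\ g(w)\big),\qquad w\in K.$$
Let $\mathcal D_n$ be the distribution of $x(a,g)$ for uniform $(a,g)$.

**Claim 1.** *For every $\sigma\in K$ and every table $\theta=(\theta_a)_{a\in K}$ of functions $\{\pm1\}^2\to\{\pm1\}$, there is $f_{\sigma,\theta}\in\mathcal H_{DL;n}$ such that*
$$f_{\sigma,\theta}(x(a,g))=\theta_a(g(\sigma))\quad\text{for all }a,g.$$

*Proof.* List the variables in nondecreasing order of the key $s-2\langle u,\sigma\rangle$. Let $(u,s,z)$ output $\theta_{u-\sigma}(z)$ if $u-\sigma\in K$, and $1$ otherwise. In $x(a,g)$, the true variable indexed by $w$ has key
$$\|w-\sigma\|^2-\|\sigma\|^2-2\langle a,\sigma\rangle .$$
This is uniquely minimized at $w=\sigma$, and that variable outputs $\theta_a(g(\sigma))$. ∎

Let $\Theta$ consist of the four functions $z\mapsto\pm z_1$ and $z\mapsto\pm z_2$. The hard class is
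$$\mathcal F_n=\{f_{\sigma,\theta}:\sigma\in K,\ \theta\in\Theta^K\}.$$

## 4 The Memory–Sample Tradeoff

As in [12], an *$(m,b)$-algorithm* is a layered branching program that reads $m\ge1$ independent labeled examples and has at most $2^b$ states per layer, where $b\ge1$. Its transitions may be randomized and may depend arbitrarily on the layer and on the known distribution.

Let $M_f$ be the law of the final state when the labels come from $f$. Let $M_0$ be its law when the labels are independent fair coins. A *detector* accepts with probability at least $2/3$ for every $f\in\mathcal H_{DL;n}$, and with probability at most $1/3$ on random labels.

**Theorem 2.** *Under $\mathcal D_n$, every $(m,b)$-algorithm satisfies*
$$\mathbb E_{f\in\mathcal F_n}\,\mathrm{TV}(M_f,M_0)^2\le 2^{O(\sqrt{\log n})}\cdot\frac{b(m+n)}{n^2}.$$
*Moreover, every detector satisfies $mb\ge n^2\,2^{-O(\sqrt{\log n})}$.*

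The proof is in Appendix B. Decision lists are halfspaces, so the lower bound also holds for halfspaces on the Boolean cube. It applies directly to algorithms that work by discarding candidates.

**Corollary 3.** *Suppose that, under $\mathcal D_n$ and for a uniform $f\in\mathcal F_n$, an $(m,b)$-algorithm outputs a set of at most half of $\mathcal F_n$ that contains $f$ with probability at least $2/3$. Then $b(m+n)\ge n^{2-o(1)}$.*

*Proof.* On random labels, the output contains an independent uniform $f$ with probability at most $1/2$. Hence $\mathbb E_f\mathrm{TV}(M_f,M_0)\ge1/6$. ∎

No distribution is substantially harder for detection than $\mathcal D_n$.

**Theorem 4.** *For every known distribution $\mathcal D$ and every $3\le b\le n$, there is a detector with $m=O(n^2\log n/b)$. For the uniform distribution, $m=O(n\log n/b)$ suffices.*

*Proof.* Put $\eta=1/(2n+1)$ and $X=\{0,1\}^n$. While some remaining literal is true on a part of $X$ of mass less than $\eta$, delete that literal and remove that part from $X$. At the end, $\mathcal D(X)\ge\eta$.

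The *bucket* of a remaining test is the part of $X$ on which it is true. Every bucket has mass at least $\eta$. Every decision list is constant on the bucket of its first remaining test.

Examine $\lfloor(b-1)/2\rfloor$ buckets at a time, for $O(\eta^{-1}\log n)$ examples, and record which labels occur in each. Use one more bit to accept if some bucket ever misses a label. Decision lists are always accepted, and a union bound shows that random labels are accepted with probability at most $1/3$.

Under the uniform distribution nothing is deleted, and every bucket has mass at least $1/2$. ∎

## 5 Separability of Decision Lists

We state the definition of [12] for a general distribution $\mathcal D$. Two hypotheses are *$\epsilon$-close* if they disagree on mass at most $\epsilon$. A set $T\subseteq\mathcal H$ is *$(\alpha,\epsilon)$-tight* if some $h\in\mathcal H$ is $\epsilon$-close to at least $\alpha|T|$ of its members. The density $d(S,T)$ is the probability that $h(x)=1$, for uniform $h\in T$ and $x\sim\mathcal D$ conditioned on $S$.

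**Definition 5.** A class is *$(\alpha,\epsilon)$-separable* under $\mathcal D$ if, for every $T$ that is not $(\alpha,\epsilon)$-tight, there are a set $S$ of examples and disjoint $T_0,T_1\subseteq T$ with
$$\mathcal D(S)\ge\alpha,\qquad |T_0|,|T_1|\ge\alpha|T|,\qquad |d(S,T_1)-d(S,T_0)|\ge\alpha.$$

For decision lists under the uniform distribution, [12] gives $\alpha=\min\{1/(200n^4),\epsilon\}$. The next theorem, proved in Appendix C, gives the optimal dependence on $n$.

**Theorem 6.**

1. *For every $\mathcal D$ and $\epsilon\in(0,1)$, the class $\mathcal H_{DL;n}$ is $(\alpha,\epsilon)$-separable with $\alpha=\frac1{100}\min\{\epsilon,\sqrt{\epsilon/n}\}$.*
2. *If $\epsilon<1/4$ and the class is $(\alpha,\epsilon)$-separable under $\mathcal D_n$, then $\alpha\le k^{-1/2}=n^{-1/2+o(1)}$.*
3. *For fixed $\epsilon\in(0,1/4)$, the best $\alpha$ under the uniform distribution is $\Theta((\log n/n)^{1/3})$.*

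The general guarantee of [12] is $O(\alpha^{-2}\log|\mathcal H|)$ bits. It improves on storing the sample when $\alpha^{-2}$ is much smaller than the length of an example. By part 3, this holds under the uniform distribution. By part 2, it fails under $\mathcal D_n$, where $\alpha^{-2}\ge k$ and an example takes $2k+\log k$ bits.

## 6 Discussion and Open Questions

We determined, up to a factor $n^{o(1)}$, the worst-case cost of detecting a decision list with at most $n$ bits, and the worst-case separability of the class. The gaps come from the grid in Section 3 and from the window length in Appendix B. We do not know whether they can be made polylogarithmic.

Accurate learning under the worst distribution needs $\Omega(n)$ bits and $\Omega(n)$ examples for elementary reasons. Theorem 2 shows that nearly the same product is needed for a task with a one-bit answer. It does not decide whether $\tilde O(n)$ bits and $\tilde O(n)$ examples suffice for accurate learning under every distribution. The cost of detection under an unknown distribution also remains open.

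## A Outline

Appendix B proves Theorem 2 and Appendix C proves Theorem 6. They can be read independently.

## B Proof of the Lower Bound

### B.1 Two chain inequalities

For distributions on a finite set, define the triangular discrimination and the squared Hellinger distance by
$$\Delta(P,Q)=\sum_x\frac{(P(x)-Q(x))^2}{P(x)+Q(x)},\qquad H^2(P,Q)=\sum_x\big(\sqrt{P(x)}-\sqrt{Q(x)}\big)^2,$$
with $0/0=0$. Both are at most $2$, are jointly convex, and satisfy the data processing inequality. Also, $H$ is a metric. With information measured in nats,
$$H^2\le\Delta\le2H^2,\qquad H^2\le \mathrm{KL},\qquad 2\,\mathrm{TV}^2\le\Delta.$$

Given conditional laws $p_x$, write $Pp$ for the joint law $P(x)p_x(z)$.

**Claim 7.** *Let $G=\Delta(Pp,Qq)-\Delta(P,Q)$. Then*
$$G\le4\,\mathbb E_{x\sim Q}\,\Delta(p_x,q_x),\tag{1}$$
*and for every law $\pi$,*
$$\Delta(Pp,Q\otimes\pi)-\Delta(P,Q)\le 8G+120\,\mathbb E_{x\sim Q}\,\mathrm{KL}(q_x\|\pi).\tag{2}$$

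*Proof.* We suppress the arguments $x,z$. Put $\mu=(P-Q)/(P+Q)$ and $\omega=2PQ/(P+Q)\le2\min\{P,Q\}$. We have
$$Pp-Qq-\mu(Pp+Qq)=\omega(p-q).$$
Square, divide by $Pp+Qq$, and sum to obtain
$$G=\sum_{x,z}\omega^2\frac{(p-q)^2}{Pp+Qq}.\tag{3}$$
Points with $PQ=0$ contribute nothing. Since $Pp+Qq\ge\min\{P,Q\}(p+q)$, inequality (1) follows.

For (2), define
$$L=\omega^2\frac{(p-\pi)^2}{Pp+Q\pi},\qquad R_1=\omega^2\frac{(p-q)^2}{Pp+Qq},\qquad R_2=Q\frac{(q-\pi)^2}{q+\pi}.$$
By (3) and $\Delta\le2\,\mathrm{KL}$, it suffices to prove $L\le8R_1+60R_2$ term by term.

**Case 1:** $q\le2\pi$. Then $Pp+Qq\le2(Pp+Q\pi)$ and $q+\pi\le3\pi$. Using $(p-\pi)^2\le2(p-q)^2+2(q-\pi)^2$ and $\omega\le2Q$, we get $L\le4R_1+24R_2$.

**Case 2:** $q>2\pi$. Then $Qq\le6R_2$. Since $(p-\pi)^2\le p^2+\pi^2$,
$$L\le\frac{\omega^2p}P+\frac{\omega^2\pi}Q\le\frac{\omega^2p}P+2Qq.$$
If $p\ge2q$ and $Pp\ge Qq$, then $\omega^2p/P\le8R_1$. Otherwise, $\omega^2p/P\le4\min\{P,Q\}\,p\le8Qq$. Either way, $L\le8R_1+10Qq\le8R_1+60R_2$. ∎

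### B.2 One window, with most cells revealed

Replace each labeled example $(a,g,y)$ by the equivalent triple $(a,yg,y)$, and from now on let "column" refer to $yg$. On random labels, the triple is uniform. The functions in $\Theta$ are odd, so under $f_{\sigma,\theta}$ the only change is that column $\sigma$ is uniform on $\{z:\theta_a(z)=1\}$.

Fix the parameters
$$c=2r,\qquad\delta=2^{-c-2},\qquad\lambda=\frac{\ln k}\delta,\qquad\gamma=\frac{120\lambda}k,\qquad \ell=\lfloor1/\gamma\rfloor.$$
Then $\ell=k\,2^{-O(r)}$ and $1\le\ell\le k2^{-r}$. We study $t\le\ell$ consecutive steps of the algorithm, starting from any fixed state in any layer. Let $v_t$ be the resulting state.

A *record* is generated by choosing a uniform function in $\Theta$ and then $c$ independent uniform points at which it equals $1$. The record consists of these points only. Let $\pi$ be its law. Each entry of a record is marginally uniform on $\{\pm1\}^2$.

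Fix $\sigma$ and a sequence of cells $\mathbf a=(a_1,\dots,a_t)$. We define two experiments. Both begin with independent records $Z_a\sim\pi$, one for each cell. At the $i$-th visit to cell $a$, column $\sigma$ shows entry $i$ (modulo $c$) of $Z_a$. The other columns and the label are fresh and uniform.

- In experiment $P$, the records never change.
- In experiment $Q$, the record $Z_a$ is replaced by a fresh one just before each visit to $a$.

Experiment $Q$ produces exactly the random-label stream conditioned on $\mathbf a$. At every time, its records have law $\pi^K$.

Call $\mathbf a$ *good* if no cell occurs more than $c$ times. For good $\mathbf a$, experiment $P$ produces exactly the stream of $f_{\sigma,\theta}$ conditioned on $\mathbf a$, where $\theta$ is the uniform table that generated the records. Moreover,
$$\Pr[\mathbf a\text{ is not good}]\le k(t/k)^{c+1}\le t\,2^{-rc}=t/k^2.\tag{4}$$

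For $A\subseteq K$, let $P_t^A$ and $Q_t^A$ be the laws of $(v_t,Z_A)$ at time $t$ in the two experiments. Let $\sigma$ and $\mathbf a$ be uniform, and let $A$ contain each cell independently with probability $\beta$. Define
$$F_t(\beta)=\mathbb E_{\sigma,\mathbf a,A}\,\Delta(P_t^A,Q_t^A),\qquad J_t(\beta)=\mathbb E_{\sigma,\mathbf a,A}\,I_Q(v_t;Z_A).$$
Both are polynomials in $\beta$ and are nondecreasing on $[0,1]$.

**Claim 8.** *For $t\le\ell$, we have $J_t(1)\le b/k$ and $F_t(1-\delta)\le12\gamma t\,b/k$.*

*Proof.* Let $X^w$ be the history of column $w$. In experiment $Q$, for fixed $\mathbf a$, the state and the records are independent given $X^\sigma$. The column histories are independent, and their joint law with $v_t$ does not depend on $\sigma$. Hence
$$\sum_\sigma I_Q(v_t;Z_K)\le\sum_w I_Q(v_t;X^w)\le I_Q\big(v_t;(X^w)_w\big)\le b.$$
This proves the first assertion.

For the second, fix $\sigma$, $\mathbf a$, $A$ and the next cell $a$. Write $A^+=A\cup\{a\}$ and $A^-=A\setminus\{a\}$. For $B\subseteq K$, abbreviate $D(B)=\Delta(P_t^B,Q_t^B)$ and $I(B)=I_Q(v_t;Z_B)$.

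Consider the channel that feeds the appropriate entry of $Z_a$ to the algorithm and then drops $Z_a$ if $a\notin A$. It maps $P_t^{A^+}$ to $P_{t+1}^A$, and it maps $Q_t^{A^-}\otimes\pi$ to $Q_{t+1}^A$. Apply data processing, and then (2) with $x=(v_t,Z_{A^-})$ and $z=Z_a$:
$$\Delta(P_{t+1}^A,Q_{t+1}^A)\le D(A^-)+8\big[D(A^+)-D(A^-)\big]+120\big[I(A^+)-I(A^-)\big].\tag{5}$$
Here we used the independence of the records, which gives
$$\mathbb E_Q\,\mathrm{KL}(q_x\|\pi)=I_Q(v_t,Z_{A^-};Z_a)=I(A^+)-I(A^-).$$

Note that $D(A^-)\le D(A)\le D(A^+)$. Every set function $\phi$ satisfies
$$\frac{d}{d\beta}\mathbb E\,\phi(A)=\sum_{a\in K}\mathbb E\big[\phi(A\cup\{a\})-\phi(A\setminus\{a\})\big].$$
The next cell is uniform and independent of $(\sigma,\mathbf a,A)$, and the laws at time $t$ do not depend on it. Averaging (5) therefore gives
$$F_{t+1}(\beta)\le F_t(\beta)+\frac{120}k\big(F_t'(\beta)+J_t'(\beta)\big).\tag{6}$$

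On $[1-\delta,1]$, put $\rho(\beta)=\lambda e^{-\lambda(\beta-1+\delta)}$ and $\Phi_t=\int\rho F_t$. We have $\rho\le\lambda$ and $\rho(1)=\lambda/k$. Integration by parts and the first assertion give, respectively,
$$\int\rho F_t'\le\frac{2\lambda}k+\lambda\Phi_t,\qquad\int\rho J_t'\le\frac{\lambda b}k.$$
So (6) implies $\Phi_{t+1}\le(1+\gamma)\Phi_t+3\gamma b/k$. Since $\Phi_0=0$ and $\gamma t\le1$,
$$\Phi_t\le\big((1+\gamma)^t-1\big)\frac{3b}k\le\frac{6\gamma t\,b}k.$$
Finally, $F_t$ is nondecreasing and $\int\rho=1-1/k\ge1/2$, so $F_t(1-\delta)\le2\Phi_t$. ∎

### B.3 From most records to the whole table

To concatenate windows we must condition on all of $\theta$. The next claim shows that this reveals no more than a $1-\delta$ fraction of the records. It is the reason each column has two bits.

**Claim 9.** *Let $P$ be a law of $(v,Z)$, where $Z=(Z_a)_{a\in K}$ is a tuple of records, and let $\nu$ be a law of $v$. Independently for each $a$, draw $\theta_a$ from its posterior given $Z_a$, as defined by the procedure that generates $\pi$. Let $\tilde P$ be the law of $(v,\theta)$, and let $\mathcal U$ be uniform on $\Theta$. Then*
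$$H^2(\tilde P,\nu\otimes\mathcal U^K)\le\mathbb E_A\,H^2(P^A,\nu\otimes\pi^A),$$
*where $A$ contains each cell independently with probability $1-\delta$.*

*Proof.* We use the affinity $\mathrm{Af}(p,q)=\sum\sqrt{pq}=1-H^2(p,q)/2$.

First take a single record with law $p$, and let $\tilde p$ be the law of its posterior sample. We show that
$$\mathrm{Af}(\tilde p,\mathcal U)\ge(1-\delta)\,\mathrm{Af}(p,\pi)+\delta.\tag{7}$$
Let $(\vartheta,Z)$ be a uniform function in $\Theta$ and a record generated from it. Put $\psi=\sqrt{p(Z)/\pi(Z)}$. Then $\mathbb E\psi^2=1$ and $\mathbb E\psi=\mathrm{Af}(p,\pi)$. The density of $\tilde p$ with respect to $\mathcal U$ is $\mathbb E[\psi^2\mid\vartheta]$, which is at most $4$.

Consider the chain $\vartheta\to Z\to\vartheta'$, where $\vartheta'$ is a posterior sample. The coordinate ignored by $\vartheta$ is constantly $1$ on the record with probability $2^{-c}$, and likewise constantly $-1$. In each of these cases the posterior is uniform on two functions. Otherwise $\vartheta'=\vartheta$. So the chain is a lazy walk on a 4-cycle that moves to each neighbor with probability $2^{-c-1}$. Its second eigenvalue is $1-2^{-c}$.

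This eigenvalue is the squared norm of $\mathbb E[\,\cdot\mid\vartheta]$ on mean-zero functions of $Z$. Hence $\mathbb E\,\mathrm{Var}(\psi\mid\vartheta)\ge2^{-c}\,\mathrm{Var}\,\psi$, and
$$
\begin{aligned}
\mathrm{Af}(\tilde p,\mathcal U)-\mathbb E\psi
&=\mathbb E\,\frac{\mathrm{Var}(\psi\mid\vartheta)}{\sqrt{\mathbb E[\psi^2\mid\vartheta]}+\mathbb E[\psi\mid\vartheta]}\\
&\ge\delta\big(1-(\mathbb E\psi)^2\big)\ \ge\ \delta(1-\mathbb E\psi).
\end{aligned}
$$
This proves (7).

Now start from $(v,\theta)$. One cell at a time, on both sides, replace $\theta_a$ by $Z_a$ with probability $1-\delta$ and by nothing otherwise. At cell $a$, let $x$ denote everything else currently shown, with laws $P'$ and $Q'$ on the two sides. Let $p_x$ be the conditional law of $Z_a$ on the first side. On the second side, $Z_a$ is independent of $x$.

The overall affinity is therefore $\sum_x\sqrt{P'(x)Q'(x)}\,e_x$, where $e_x$ is $\mathrm{Af}(\tilde p_x,\mathcal U)$, $\mathrm{Af}(p_x,\pi)$ or $1$, according as we show $\theta_a$, $Z_a$ or nothing. By (7), no replacement increases the expected affinity. ∎

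### B.4 Proof of Theorem 2

Consider a window of $t\le\ell$ steps from a fixed state. Let $W_f$ and $W_0$ be the laws of its last state under $f$ and under random labels.

Fix $\sigma$ and $\mathbf a$, and let $\nu$ be the law of $v_t$ in experiment $Q$. In experiment $P$, the state and the table are independent given the records, so Claim 9 applies to their joint law. The triangle inequality gives
$$H^2(P_t^A,\nu\otimes\pi^A)\le2\Delta(P_t^A,Q_t^A)+2I_Q(v_t;Z_A).$$
Average over $\sigma$, $\mathbf a$ and $A$. By convexity, (4) and Claim 8,
$$\mathbb E_f\,H^2(W_f,W_0)\le2F_t(1-\delta)+2J_t(1)+\frac{2t}{k^2}\le\frac{28b}k.$$
Thus $\mathbb E_f\,\Delta(W_f,W_0)\le56b/k$ for every starting state.

Divide the stream into $\lceil m/\ell\rceil$ windows. For each fixed $f$, and also for random labels, the states at the window boundaries form a Markov chain. At each boundary, apply (1) with $Q$ the law under random labels, and then discard the earlier state. The weights $Q$ do not depend on $f$, so
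$$\mathbb E_f\,\Delta(M_f,M_0)\le224\,\Big\lceil\frac m\ell\Big\rceil\frac bk.\tag{8}$$
Since $\ell\le n$ and $k\ell=n^22^{-O(\sqrt{\log n})}$, the first assertion follows.

A detector has $\mathrm{TV}(\mathbb E_fM_f,M_0)\ge1/3$, so $\Delta(\mathbb E_fM_f,M_0)\ge2/9$. If $m\ge\ell$, convexity and (8) give $mb=\Omega(k\ell)$. If $m<\ell$, convexity, (4) and Claim 8 give
$$\frac29\le F_m(0)+\frac{2m}{k^2}\le\frac{14\,mb}{k\ell},$$
and the same conclusion follows. ∎

## C Proofs for Separability

### C.1 Every distribution

Let $T$ be a set that is not tight. Every member is close to itself, so $\alpha|T|>1$. Let $\bar h$ be the average of the members of $T$, and put $\mu=\min\{\bar h,1-\bar h\}$.

Two independent members of $T$ are $\epsilon$-close with probability less than $\alpha$. Their expected disagreement is $2\,\mathbb E[\bar h(1-\bar h)]$, so $2\,\mathbb E\mu\ge(1-\alpha)\epsilon\ge4\epsilon/5$. For $U=\{x:\mu(x)\ge\epsilon/5\}$, it follows that
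$$\mathbb E[\mu1_U]\ge\epsilon/5,\qquad\mathcal D(U)\ge2\epsilon/5.$$
If some $x\in U$ has mass at least $\alpha$, take $S=\{x\}$ and split $T$ by the label of $x$. So assume that no such point exists.

*Assigning examples to tests.* Let $\eta=\epsilon/(20n)$ and $\nu(S)=\mathbb E[\mu1_{U\cap S}]$. For a set $B$ of tests, let $N(B)$ be the set of examples satisfying at least one of them. Choose $B$ to maximize $\eta|B|-\nu(N(B))$.

The maximum is nonnegative, so $\nu(N(B))\le(2n+1)\eta<\nu(U)$. In particular, the always-true test is not in $B$. By maximality, every $B'$ disjoint from $B$ satisfies
$$\nu\big(N(B')\setminus N(B)\big)\ge\eta|B'|.$$
The fractional form of Hall's theorem now gives functions $\phi_i\ge0$, one for each test $i\notin B$, such that
$$\sum_i\phi_i\le1,\qquad \operatorname{supp}\phi_i\subseteq \big(U\cap N(\{i\})\big)\setminus N(B),\qquad\mathbb E[\phi_i\mu]=\eta.$$
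In particular, $\mathbb E\phi_i\le1/(4n)$.

For $h\in T$, let $i(h)$ be its first test outside $B$. Then $h$ is constant on the support of $\phi_{i(h)}$, so $|\mathbb E[\phi_{i(h)}(h-\bar h)]|\ge\eta$.

*Choosing $T_0$ and $T_1$.* Form a set $I$ by including each test outside $B$ independently with probability $p=4\alpha$. Put $\phi_I=\sum_{i\in I}\phi_i$, and fix $h$.

By Markov's inequality, $\mathbb E_x\phi_{I\setminus\{i(h)\}}\le2p$ with probability at least $1/2$. Given $I\setminus\{i(h)\}$, one of the two choices for $i(h)$ makes the deviation $\mathbb E[\phi_I(h-\bar h)]$ at least $\eta/2$ in absolute value. That choice has probability at least $p$. Hence some $I$ has $\mathbb E\phi_I\le8\alpha+1/(4n)$ and gives such a deviation for at least $2\alpha|T|$ hypotheses.

Let $T_1$ consist of $\lceil\alpha|T|\rceil\le2\alpha|T|$ of these whose deviations have the same sign, and let $T_0=T\setminus T_1$. Let $\Gamma$ be the average of $T_1$ minus the average of $T_0$. The deviations sum to zero over $T$, so
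$$|\mathbb E[\phi_I\Gamma]|\ge\eta/2.\tag{9}$$

*Choosing $S$.* Suppose that no $S$ separates $T_0$ from $T_1$. That is, $|\mathbb E[\Gamma1_S]|<\alpha\mathcal D(S)$ whenever $\mathcal D(S)\ge\alpha$. If $S\subseteq U$ has mass less than $\alpha$, choose $S'\subseteq U\setminus S$ with mass in $[\alpha,2\alpha)$, and apply the supposition to $S'$ and to $S\cup S'$. Thus every $S\subseteq U$ satisfies
$$|\mathbb E[\Gamma1_S]|\le\alpha\mathcal D(S)+4\alpha^2.\tag{10}$$
Integrating over the level sets of $\phi_I\le1$ gives
$$|\mathbb E[\phi_I\Gamma]|\le12\alpha^2+\frac\alpha{4n}<\frac{\epsilon}{40n}=\frac\eta2.$$
This contradicts (9) and proves part 1. ∎

### C.2 The distribution $\mathcal D_n$

Identify $K$ with $\mathbb F_2^{r^2}$. By Claim 1, for each character $\chi$ and column $\sigma$, some decision list computes $\chi(a)\,g(\sigma)_1$. Let $T$ consist of these $k^2$ lists. As $\pm1$-valued functions they are orthonormal, so any two disagree with probability $1/2$. Hence $T$ is not tight when $\epsilon<1/4$ and $\alpha>k^{-2}$.

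For $S,T_0,T_1$ as in Definition 5, Cauchy–Schwarz gives
$$\alpha\le|d(S,T_1)-d(S,T_0)|\le\frac12\sqrt{\frac{1/|T_0|+1/|T_1|}{\mathcal D_n(S)}}\le\frac1{\alpha k}.$$
This proves part 2. ∎

### C.3 The uniform distribution

*Upper bound on $\alpha$.* We may assume $\alpha>1/n$. Then $T=\{x_1,\dots,x_n\}$ is not tight. Take $S,T_0,T_1$ as in Definition 5, and let $\Gamma$ be the difference between the averages of $T_1$ and $T_0$. Hoeffding's lemma gives $\mathbb Ee^{t\Gamma}\le e^{t^2/(4\alpha n)}$ for all real $t$. By Jensen's inequality,
$$t\,\mathbb E[\Gamma\mid S]\le\ln(1/\alpha)+\frac{t^2}{4\alpha n}.$$
Optimizing over $t$ gives $\alpha\le\sqrt{\ln(1/\alpha)/(\alpha n)}$, so $\alpha^3\le\ln n/n$.

*Lower bound on $\alpha$.* Let $\alpha=\kappa(\ln n/n)^{1/3}$ for a small constant $\kappa=\kappa(\epsilon)$, and let $T$ be a set that is not tight. Set
$$L=\lceil\log(1/\epsilon)\rceil,\qquad\eta=\frac\epsilon{200},\qquad p=\frac{8\alpha}{\eta^{L}},\qquad\xi=\sqrt{\frac{\ln n}{360pn}}.$$
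Both $p$ and $\xi$ tend to zero. Represent each hypothesis by a list that uses every variable once.

Choose a prefix of the greatest length $j\le L$ that is shared by at least $\eta^j|T|$ members of $T$, and let $T'$ be the set of members sharing it. Lists with a common prefix of length $L$ are $\epsilon$-close, so $j<L$. By maximality, each variable comes immediately after the prefix in at most $4\eta|T'|$ members. Write $i(h)$ for this next variable of $h$, and $\bar h$ for the average of $T'$.

For a set $I$ of variables outside the prefix, let $Q_I$ be the following product distribution. All literals of the prefix are false, each variable in $I$ is true with probability $1/2+\xi$, and the other variables are uniform. Adding $i$ to $I$ changes $\mathbb E_{Q_I}h$ by $\xi\,\partial_ih$, where
$$\partial_ih=\mathbb E_{Q_I}[h\mid x_i=1]-\mathbb E_{Q_I}[h\mid x_i=0].$$

Fewer than $2\alpha|T|=o(|T'|)$ members of $T'$ are $\epsilon$-close to the prefix followed by a constant. Every other member has both outputs among its next $L$ rules. For such an $h$,
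$$|\partial_{i(h)}h|\ge(1/2-\xi)^{L-1}\ge\epsilon/2.$$

If $i$ is in position $s$ after the prefix of $h'\in T'$, then $|\partial_ih'|\le(2/3)^{s-1}$. Hence $|\partial_i\bar h|\le w_i$ for numbers $w_i$ that do not depend on $I$ and sum to at most $3$. At most $12/\epsilon$ variables have $w_i\ge\epsilon/4$, and they come next in at most a quarter of $T'$. So for at least half of $T'$, toggling $i(h)$ changes $\mathbb E_{Q_I}(h-\bar h)$ by at least $\xi\epsilon/4$, whatever the rest of $I$ is.

Include each variable outside the prefix in $I$ independently with probability $p$. The selection argument of C.1 gives a set $I$ with $|I|\le3pn$ for which at least $(p/4)|T'|\ge2\alpha|T|$ members deviate by at least $\xi\epsilon/8$. Let $T_1$ consist of $\lceil\alpha|T|\rceil$ of them with a common sign, and put $T_0=T'\setminus T_1$. The difference $\Gamma$ of their averages satisfies
$$|\mathbb E_{Q_I}\Gamma|\ge\xi\epsilon/8.$$

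Suppose that no $S$ separates $T_0$ from $T_1$. All points have mass $2^{-n}$, so the argument for (10) applies to every $S$. The density $\rho$ of $Q_I$ with respect to the uniform distribution satisfies
$$\mathbb E\rho^3=4^j(1+12\xi^2)^{|I|}\le4^Ln^{1/10}\le1/\alpha.$$
Integrating (10) over the level sets of $\min\{\rho,1/\alpha\}$ bounds its contribution to $|\mathbb E[\rho\Gamma]|$ by $5\alpha$. The rest of $\rho$ contributes at most $\alpha^2\,\mathbb E\rho^3\le\alpha$. Thus $\xi\epsilon/8\le6\alpha$.

But $\xi^2=\eta^L\alpha^2/(2880\kappa^3)$, so this inequality fails for small enough $\kappa$. This proves part 3. ∎
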